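# Interval MDP Abstractions of Smooth Stochastic Systems: Sharp Sublinear Dependence on the Time Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite abstractions are a standard tool for checking stochastic systems against temporal specifications. Their usual closeness guarantee has order $T\delta$, where $T$ is the horizon and $\delta$ is the cell diameter. Zhang and Soudjani use this guarantee to size a data-driven interval Markov decision process (IMDP). We determine the true worst-case order under their smoothness assumption, for bounded reach-avoid specifications on a $d$-dimensional cube. If there are $m$ actions and the partitioned region keeps a fixed distance from the boundary of the cube, the discretization error is $O(\delta\Lambda)$ with $\Lambda=\min\{(mT)^{1/3},T^{1/2}\}$. A matching lower bound holds for every partition into connected cells. The worst-case number of cells for accuracy $\epsilon$ is therefore $\Theta((\Lambda/\epsilon)^d)$, where the usual guarantee asks for order $(T/\epsilon)^d$. On uniform grids, the exponent $1/3$ is attained by one fixed three-action system that is polynomial in the current state. The worst-case exponent rises to $1/2$ when the region touches the boundary. For systems without actions, $s$ bounded derivatives in the current state and $s-1$ in the next state give the sharp order $\delta T^{1/s}$. The main tool is a horizon-free bound on the $p$-th moments of the value increments, for every $p\in(1,2]$.

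## 1 Introduction

Safety-critical systems often have to be certified over many time steps. Abstraction-based methods partition the state space and solve a finite model. The cost is governed by the number of cells, which is chosen from a bound on the discretization error.

The framework of Zhang and Soudjani (2026) follows this pattern for unknown systems. It estimates the Lipschitz constant $L$ of the transition density and selects $\delta$ from the bound $T\delta L\mathfrak L$, where $\mathfrak L$ is the volume of the specification set (their Theorems 4.3 and B.1). Accuracy $\epsilon$ then takes order $(T/\epsilon)^d$ cells. To estimate $L$, their Assumption 1 bounds the density and its derivatives up to order three. This extra smoothness is not used in the discretization bound.

We show that the same assumption changes the dependence on the horizon, and we find by exactly how much. The table lists the worst-case distance between the upper and lower IMDP probabilities on a uniform grid, up to constants and as long as it is below one. Here $\rho$ is the distance from the partitioned region to the boundary of the domain on which smoothness is assumed.

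| Setting | Worst-case order | Upper bound | Lower bound |
|---|---|---|---|
| Assumption 1, $m$ actions, fixed $\rho>0$ | $\delta\min\{(mT)^{1/3},T^{1/2}\}$ | Theorem 3.5 | Theorem 4.3 |
| Assumption 1, $m\ge3$ actions, $\rho=0$ | $\delta T^{1/2}$ | Theorem 3.5 | Theorem 5.1 |
| No actions, smoothness of order $s$ | $\delta T^{1/s}$ | Theorem 3.8 | Theorem 4.1 |

The upper bounds concern the standard IMDP, with no change to its construction. They need no lower bound on the density and no mixing or contraction condition. In the first and third rows, the lower bounds cover all partitions into connected cells, including those tailored to the system.

Two facts drive the improvement. First, a smooth nonnegative density cannot vary quickly where it is small, except on a set that we can control. Second, a bounded density prevents the satisfaction probability from performing a long random walk with small steps along a trajectory. Every bounded martingale has summable second moments of its increments. Here the $p$-th moments are summable for every $p>1$. The case $p=2$ leads to $T^{1/2}$, and the case $p=3/2$ leads to $T^{1/3}$.

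**Organization.** Section 2 fixes the setting. Section 3 proves the upper bounds, which also cover IMDPs built from an estimated density. Section 4 proves the lower bounds for connected partitions. Section 5 analyzes a fixed polynomial system, and Section 6 concludes. One approximation argument is deferred to the appendix.

**Related Work.** Guarantees of order $T\delta$ for Lipschitz densities are due to Abate et al. (2010) and Soudjani and Abate (2013). The bound $1-(1-\varepsilon)^T$ of Bian and Abate (2017) for one-step error $\varepsilon$ is still linear in $T$ while it is small. Higher-order interpolation improves the power of $\delta$ (Soudjani and Abate, 2015). Contraction arguments remove the horizon, with constants that depend on how fast the system leaves the region (Tkachev and Abate, 2014). IMDPs (Givan et al., 2000) are used as abstractions by Lahijanian et al. (2015). Their convergence under refinement is studied by Jaeger et al. (2020) and Gracia and Lahijanian (2026). We are not aware of an earlier bound that is sublinear in $T$ uniformly over a smoothness class.

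The exponent $1/2$ comes from combining two known ideas: the inequality of Glaeser (1963) for nonnegative functions, and the total-variance argument of reinforcement learning (Azar et al., 2013). The smaller exponents need Lemma 3.2. Its potential argument uses a moment inequality of Naor and Oleszkiewicz (2019). It also uses the bounded total change of the value function over time, an idea found in Zhang, Lee, Chen and Du (2024). Li et al. (2021) give horizon-free perturbation bounds for finite models, with constants that grow with the number of states. Lemma 3.3 is in the spirit of the higher-order Glaeser inequalities of Ghisi and Gobbino (2013).

## 2 Preliminaries and Problem Statement

### 2.1 Systems and Specifications

Let $D=[0,1]^d$ and $S=D\cup\{\dagger\}$, where $\dagger$ represents all states outside $D$. Let $\lambda$ be Lebesgue measure on $D$ plus a unit mass at $\dagger$, so that $\lambda(S)=2$. Integrals in the next-state variables $y,y'$ are taken with respect to $\lambda$. Distances are measured in the maximum norm.

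A system has $m$ actions and a Borel transition density $f(y|x,a)$, for $x\in D$ and $y\in S$. We write $P(A|x,a)=\int_A f(y|x,a)\,dy$ and $P_aW(x)=\int W(y)f(y|x,a)\,dy$. A system without actions has $m=1$.

Partition $S$ into Borel sets $G$ (goal), $O$ (obstacle) and $C\subseteq D$ (the region where the run continues). Put $\rho=\operatorname{dist}(C,\partial D)$. The specification is $\neg O\,\mathcal U^{\le T}G$. Its optimal satisfaction probability $V_T$ is given by $V_t=1$ on $G$, $V_t=0$ on $O$, and
$$V_0=0,\qquad V_t=\max_aP_aV_{t-1}\qquad\text{on }C.$$

**Definition 2.1.** Let $s\ge1$ be an integer and $M\ge1$. The class $\mathcal K_s(M)$ contains the systems for which, for all $a,i,j$, the functions
$$f,\qquad \partial_{x_j}^k\partial_{x_i}f\quad(0\le k\le s-1),\qquad \partial_{y_j}^{s-1}f$$
exist and are bounded in absolute value by $M$ on $D\times D$.

Since $f(\dagger|x,a)=1-\int_Df(y|x,a)\,dy$, the bounds on $f$ and its $x$-derivatives also hold at $y=\dagger$. We use the Landau–Kolmogorov inequality: on an interval of length $h$, for $0<k<s$,
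$$\|g^{(k)}\|_\infty\le K_s\big(h^{-k}\|g\|_\infty+h^{s-k}\|g^{(s)}\|_\infty\big).\tag{2.1}$$

Assumption 1 of Zhang and Soudjani (2026), with both of its domains equal to $D$, bounds $f$, $\partial^2_{y_j}f$ and $\partial_{x_i}\partial^2_{x_j}f$, among other derivatives. By (2.1), it implies $f\in\mathcal K_3(M)$ for an $M$ determined by its constants. Conversely, every system that we construct for $s=3$ satisfies all parts of that assumption.

**Running Example.** Let $u,u_G,u_O$ be smooth probability densities on $D$ that vanish outside $C,G,O$, respectively. Given functions $g_a:D\to[0,1/2]$, define
$$f(y|x,a)=(1-2g_a(x))\,u(y)+g_a(x)\big(u_G(y)+u_O(y)\big).\tag{2.2}$$
Each action is a fair gamble. We always include an action *stop* with $g_a\equiv1/2$. By induction, $V_t=1/2$ on $C$ for all $t\ge1$.

### 2.2 Interval Markov Decision Processes

Let $Q$ be a finite partition of $S$ into Borel cells, each contained in $C$, $G$ or $O$. Let $\delta$ be an upper bound on the diameters of the cells in $C$, and let $q(x)$ be the cell of $x$.

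The IMDP is built from a transition density $\hat f$, for instance a non-parametric estimate of $f$, with transition probabilities $\hat P$. For $q\subseteq C$, let $\Theta_q^a$ be the set of probability vectors $\theta$ on $Q$ such that
$$\inf_{x\in q}\hat P(q'|x,a)\le\theta(q')\le\sup_{x\in q}\hat P(q'|x,a)\qquad\text{for all }q'\in Q.$$
The lower and upper probabilities have the same initial and boundary values as $V$. On cells $q\subseteq C$ they satisfy
$$\underline V_t(q)=\max_a\min_{\theta\in\Theta^a_q}\sum_{q'}\theta(q')\underline V_{t-1}(q'),\qquad \overline V_t(q)=\max_a\max_{\theta\in\Theta^a_q}\sum_{q'}\theta(q')\overline V_{t-1}(q').$$
We regard them as functions on $S$. Both take values in $[0,1]$, and by induction both are nondecreasing in $t$. The maximizing actions define their *greedy policies*.

The IMDP is *exact* if $\hat f=f$. In that case $\underline V_t\le V_t\le\overline V_t$. The value of any MDP abstraction based on representative points of the cells lies between the same bounds. For the exact IMDP we define
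$$\operatorname{gap}_T(f,Q)=\max_{q\subseteq C}\big(\overline V_T(q)-\underline V_T(q)\big).$$

### 2.3 Problem Formulation

> **Main Problem.** Determine the worst-case order of $\operatorname{gap}_T(f,Q)$ under the smoothness conditions above, and the number of cells needed to make it at most $\epsilon$.

Below, $K$ and $c$ denote positive constants that depend only on $d$, $M$ and $s$. Their values may change from line to line.

## 3 Main Results

### 3.1 Preparation of the Main Results

Throughout this subsection, $f\in\mathcal K_1(M)$, $\delta\le1/2$ and $|\hat f-f|\le\eta$ everywhere. The symbol $W$ stands for either $\underline V$ or $\overline V$.

For $x\in D$, let $R(x)\subseteq D$ be the closed cube of side $2\delta$ whose center is the coordinatewise projection of $x$ onto $[\delta,1-\delta]^d$. It contains every point of $D$ within distance $\delta$ of $x$. Let $\Omega_a(x,y)$ be the oscillation (supremum minus infimum) of $f(y|\cdot,a)$ on $R(x)$. Note that $\Omega_a\le2dM\delta$. Define
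$$r_t(y,y')=|W_{t-1}(y)-W_{t-1}(y')|,$$
$$\Gamma_t(x,a)=2\eta+\iint r_t(y,y')\,\Omega_a(x,y)f(y'|x,a)\,dy\,dy'.$$

Run the true system from $X_0\in C$ under a Markov policy, with actions $a_k$. Let $\sigma$ be the minimum of $T$ and the first time outside $C$. Put
$$\mathcal E=\sup\ \mathbb E\sum_{k<\sigma}\Gamma_{T-k}(X_k,a_k)<\infty,$$
where the supremum is over Markov policies and initial states. Finally, define the drift
$$\Delta_k=W_{T-k}(X_k)-P_{a_k}W_{T-k-1}(X_k).$$

**Lemma 3.1.** *We have $|W_T-V_T|\le\mathcal E$, and the greedy policy of $W$ satisfies the specification with probability at least $V_T-2\mathcal E$. Under every Markov policy, $\mathbb E\sum_{k<\sigma}|\Delta_k|\le1+2\mathcal E$.*

*Proof.* For $x\in q\subseteq C$ and $\theta\in\Theta_q^a$,
$$|\theta(q')-P(q'|x,a)|\le\int_{q'}(\Omega_a(x,y)+\eta)\,dy.$$
Both $\theta$ and $P(\cdot|x,a)$ have mass one, so we may subtract the constant $W_{t-1}(y')$ from $W_{t-1}$ when comparing their expectations. Averaging over $y'\sim f(\cdot|x,a)$ gives
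$$\Big|\sum_{q'}\theta(q')W_{t-1}(q')-P_aW_{t-1}(x)\Big|\le\Gamma_t(x,a).$$
Hence $\Delta_k\ge-\Gamma_{T-k}(X_k,a_k)$ under every policy, and $\Delta_k\le\Gamma_{T-k}(X_k,a_k)$ under the greedy policy.

The variable $W_{T-\sigma}(X_\sigma)$ is the indicator that the specification holds. Telescoping gives
$$\mathbb E\sum_{k<\sigma}\Delta_k=W_T(X_0)-\mathbb P(\text{the specification holds}).$$
Applying this to an optimal policy and to the greedy policy proves the first two claims. The right side is at most one, and $|\Delta_k|\le\Delta_k+2\Gamma_{T-k}(X_k,a_k)$. This proves the third. ∎

The next lemma is the key step. For $p\in(1,2]$, let
$$J_t(x,a)=\iint r_t(y,y')^p f(y|x,a)f(y'|x,a)\,dy\,dy'.$$

**Lemma 3.2 (Horizon-free $p$-th moments).** *Under every Markov policy,*
$$\mathbb E\sum_{k<\sigma}J_{T-k}(X_k,a_k)\le\frac{8M}{1-2^{1-p}}\,(1+\mathcal E).$$

*Proof.* We use the following case of Theorem 1.2 of Naor and Oleszkiewicz (2019), with their $q=2$. If $Z,Z'$ are independent, identically distributed, bounded real random variables and $1\le p\le2$, then
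$$\mathbb E|Z-\mathbb EZ|^p\le2^{1-p}\,\mathbb E|Z-Z'|^p.\tag{3.1}$$

Define the potential
$$\Phi_t(v)=\int|v-W_t(y')|^p\,dy',\qquad v\in[0,1].$$
It takes values in $[0,2]$ and is $2p$-Lipschitz. Also $|\Phi_t-\Phi_{t-1}|\le p\,b_t$, where $b_t=\int|W_t-W_{t-1}|\,dy$. Monotonicity in $t$ gives $\sum_tb_t\le\lambda(C)\le1$.

Fix $x,a,t$ and let $Z=W_{t-1}(Y)$ with $Y\sim f(\cdot|x,a)$. Then
$$\mathbb E\Phi_{t-1}(Z)-\Phi_{t-1}(\mathbb EZ)=\int\Big(\mathbb E|Z-W_{t-1}(y')|^p-|\mathbb EZ-W_{t-1}(y')|^p\Big)dy'.$$
The integrand is nonnegative by Jensen's inequality. Multiplying it by $f(y'|x,a)/M\le1$ can only decrease the integral. Together with (3.1), this yields
$$\mathbb E\Phi_{t-1}(Z)-\Phi_{t-1}(\mathbb EZ)\ge\frac{\mathbb E|Z-Z'|^p-\mathbb E|Z'-\mathbb EZ|^p}{M}\ge\frac{1-2^{1-p}}{M}J_t(x,a).$$

Put $N_k=\Phi_{T-k}(W_{T-k}(X_k))$. On the event $\{k<\sigma\}$ we obtain
$$\mathbb E[N_{k+1}-N_k\mid X_0,\dots,X_k]\ge\frac{1-2^{1-p}}{M}J_{T-k}(X_k,a_k)-2p|\Delta_k|-p\,b_{T-k}.$$
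Sum over $k<\sigma$ and use $N_\sigma-N_0\le2$ and Lemma 3.1. This gives
$$\frac{1-2^{1-p}}{M}\,\mathbb E\sum_{k<\sigma}J_{T-k}(X_k,a_k)\le2+p+2p(1+2\mathcal E)\le8(1+\mathcal E).\qquad∎$$

We now control the set on which a nonnegative function has a large logarithmic derivative.

**Lemma 3.3.** *Let $g\ge0$ on $[0,1]$, with $|g''|,|g'''|\le M$. For $w>0$, let*
$$E=\{z\in[2w,1-2w]:\ w|g'(z)|>g(z)\}.$$
*Then $|g'|\le4Mw$ on $E$, and $\int_E|g'|\le36Mw^2$.*

*Proof.* We may assume $w\le1/4$, since $E$ is otherwise empty. For $z\in E$, Taylor's formula at the point $z-2w\operatorname{sign}g'(z)$ gives
$$0\le g(z)-2w|g'(z)|+2w^2g''(z)+\tfrac43Mw^3.$$
Since $g(z)<w|g'(z)|$, it follows that
$$|g'(z)|\le2wg''(z)+\tfrac43Mw^2.\tag{3.2}$$
This proves the first claim. It also shows that $E\cap\{g''\le Mw\}$ contributes at most $4Mw^2$ to the integral.

On $E'=E\cap\{g''>Mw\}$, (3.2) gives $|g'|\le4wg''$. Let $I$ be a connected component of $\{g''>0\}$. Either $g''$ vanishes at an endpoint of $I$, or $I=[0,1]$. In both cases $g''\le M|I|$ on $I$. Since $g'$ is increasing on $I$, a change of variables gives
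$$\int_{E'\cap I}|g'|\le4w\int_{I\cap\{|g'|\le4wM|I|\}}g''\le32Mw^2|I|.$$
Summing over the components completes the proof. ∎

**Lemma 3.4.** *Let $f\in\mathcal K_3(M)$ and $m'=m+1/\rho\in[1,\infty]$. There is a constant $K_0\ge1$ such that, for every $w\ge K_0\delta$, there is a function $e_w\ge0$ with*
$$\Omega_a(x,y)\le K\delta\Big(\frac{f(y|x,a)}{w}+e_w(x,y)\Big),\qquad\int_Ce_w(x,y)\,dx\le K\min\{w,m'w^2\},$$
*for all $x\in C$, $y\in S$ and $a$.*

*Proof.* Fix $y$ and write $g_a=f(y|\cdot,a)$. Define
$$\xi_i=\max_a\ |\partial_ig_a|\,\mathbf 1\{w|\partial_ig_a|>g_a\},$$
so that $|\partial_ig_a|\le g_a/w+\xi_i$ for every $a$.

The pure second derivatives of $\partial_ig_a$ are bounded by $M$. Thus $\partial_ig_a$ is within $K\delta^2$ of its multilinear interpolant at the vertices of $R=R(x)$. All norms on the space of multilinear polynomials are equivalent, so
$$\sup_R|\partial_ig_a|\le K\big(\operatorname{avg}_R|\partial_ig_a|+\delta^2\big).$$
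Set $e_w(x,y)=\delta^2+\sum_i\operatorname{avg}_{R(x)}\xi_i$. Using $\operatorname{avg}_Rg_a\le g_a(x)+\Omega_a(x,y)$, we get
$$\Omega_a(x,y)\le2\delta\sum_i\sup_R|\partial_ig_a|\le K\delta\Big(\frac{g_a(x)+\Omega_a(x,y)}{w}+e_w(x,y)\Big).$$
For $K_0$ large enough, the term $\Omega_a$ on the right is absorbed into the left side. This proves the first inequality.

Let $C'$ be the set of points of $D$ within distance $2\delta$ of $C$. By Fubini's theorem,
$$\int_Ce_w(x,y)\,dx\le\delta^2+2^d\sum_i\int_{C'}\xi_i,$$
and $\delta^2\le\min\{w,w^2\}$. Lemma 3.3 gives $\xi_i\le4Mw$ where $x_i\in[2w,1-2w]$. Elsewhere, on a set of volume at most $4w$, we have $\xi_i\le M$. Hence $\int_D\xi_i\le8Mw$.

If $w>\rho/4$, this is at most $32Mm'w^2$. If $w\le\rho/4$, then $C'$ is at distance at least $2w$ from $\partial D$. In that case we bound the maximum over actions by the sum and apply Lemma 3.3 on each line in direction $i$. This gives $\int_{C'}\xi_i\le36Mmw^2$. ∎

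### 3.2 Closeness Guarantee for Policy Synthesis

**Theorem 3.5.** *Let $f\in\mathcal K_3(M)$ have $m$ actions, and let*
$$\Lambda=\min\big\{((m+1/\rho)T)^{1/3},\ T^{1/2}\big\},$$
*with $\Lambda=T^{1/2}$ when $\rho=0$. Suppose the IMDP is built from a transition density with $|\hat f-f|\le\eta$. Then, for $W\in\{\underline V,\overline V\}$,*
$$\sup_x|W_T(x)-V_T(x)|\le K(\delta\Lambda+T\eta).$$
*The greedy policy of $W$ is optimal for the true system up to the same bound. In particular, $\operatorname{gap}_T(f,Q)\le K\delta\Lambda$.*

*Proof.* The claims are trivial unless $\delta\Lambda$ is below a small constant. Since $\Lambda\ge1$, we may assume $\delta\le1/2$ and $1/\Lambda\ge K_0\delta$. Take $p=3/2$ and fix a Markov policy.

For each pair $(y,y')$ with $r=r_t(y,y')>0$, apply Lemma 3.4 with
$$w=\frac1{\Lambda\sqrt r}\ge\frac1\Lambda.$$
This choice does not depend on $x$ or $a$. Using $f\le M$, we obtain
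$$r\,\Omega_a(x,y)f(y'|x,a)\le K\delta\Big(\Lambda r^{3/2}f(y|x,a)f(y'|x,a)+r\,e_w(x,y)\Big).\tag{3.3}$$
For $k\ge1$, the law of $X_k$ restricted to $\{k<\sigma\}$ has density at most $M$ on $C$. Therefore
$$\mathbb E\big[\mathbf 1_{k<\sigma}\,r\,e_w(X_k,y)\big]\le Kr\min\{w,m'w^2\}\le K\min\Big\{\frac1\Lambda,\frac{m'}{\Lambda^2}\Big\}\le\frac{K\Lambda}{T}.$$
The last step holds for both possible values of $\Lambda$.

Integrate (3.3) over $(y,y')$, take expectations, and sum over $k\ge1$. For $k=0$, use $\Gamma_T\le2\eta+K\delta$. Lemma 3.2 then gives
$$\mathcal E\le2T\eta+K\delta\Lambda(1+\mathcal E).\tag{3.4}$$
When $K\delta\Lambda\le1/2$, this implies $\mathcal E\le4T\eta+2K\delta\Lambda$. Lemma 3.1 completes the proof. ∎

**Remark 3.6.** The theorem is deterministic. For an estimate $\hat f$ obtained from data, it holds with the probability of the event $\sup|\hat f-f|\le\eta$. Only the bounds on $f$ and its $x$-derivatives were used. By (2.1), these follow from parts (a) and (d) of Assumption 1, whose constants are already inputs to Algorithm 2 of Zhang and Soudjani (2026). Thus $\delta=\epsilon/(K\Lambda)$ can be chosen without estimating the Lipschitz constant. We have not optimized $K$, and the classical bound may be smaller for short horizons. The statistical term $T\eta$ remains linear in $T$.

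### 3.3 Closeness Guarantee for Verification

Without actions, smoothness in the next state makes the law of $X_k$ smooth. This allows derivatives of every order to be used. The following local estimate is proved in Appendix A.

**Lemma 3.7.** *Let $m=1$, $s\ge2$ and $f\in\mathcal K_s(M)$. Let $\mu(x)=\int f(x|x')\,\nu(dx')$, where $\nu$ is a measure on $D$ of mass at most one. For $\delta\le1/2$, $h\ge2\delta$ and $y,y'\in S$,*
$$\int_D\mu(x)\,\Omega(x,y)f(y'|x)\,dx\le K\delta\Big(\frac1h\int_D\mu(x)f(y|x)f(y'|x)\,dx+h^{s-1}\Big).$$

**Theorem 3.8.** *Let $m=1$, $s\ge1$ and $f\in\mathcal K_s(M)$, with no condition on $\rho$. If $|\hat f-f|\le\eta$, then for $W\in\{\underline V,\overline V\}$,*
$$\sup_x|W_T(x)-V_T(x)|\le K(\delta T^{1/s}+T\eta).$$
*In particular, $\operatorname{gap}_T(f,Q)\le K\delta T^{1/s}$.*

*Proof.* Put $\Lambda=T^{1/s}$. As before, we may assume that $\delta\Lambda$ is below a small constant. For $s=1$, use $\Gamma_t\le2\eta+K\delta$ and Lemma 3.1. Now let $s\ge2$ and $p=s/(s-1)$.

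For $1\le k<T$, the function $\mu_k(x)=\mathbb E[\mathbf 1_{\sigma\ge k}f(x|X_{k-1})]$ is the density on $D$ of $X_k$, restricted to $\{\sigma\ge k\}$. It has the form required in Lemma 3.7.

For $r=r_{T-k}(y,y')>0$, apply that lemma with $h=\Lambda^{-1}r^{-1/(s-1)}\ge2\delta$. Then $r/h=\Lambda r^p$ and $rh^{s-1}=\Lambda/T$. Multiplying by $r$ and integrating over $(y,y')$ gives
$$\mathbb E\big[\mathbf 1_{k<\sigma}\Gamma_{T-k}(X_k)\big]\le2\eta+K\delta\Lambda\Big(\int_D\mu_kJ_{T-k}\,dx+\frac1T\Big).$$
Since $J_t\le1$, splitting $D$ into $C$ and $D\setminus C$ gives
$$\int_D\mu_kJ_{T-k}\,dx\le\mathbb E\big[\mathbf 1_{k<\sigma}J_{T-k}(X_k)\big]+\mathbb P(\sigma=k).$$
Sum over $k$, treat $k=0$ as before, and apply Lemma 3.2. We obtain (3.4) with the present $\Lambda$, and conclude as in Theorem 3.5. ∎

## 4 Lower Bounds on the Size of the Abstraction

Call $Q$ *connected* if each of its cells is a connected set, with $\{\dagger\}$ as a separate cell. This includes nonuniform grids and partitions into convex polytopes. Let $N$ be the number of cells in $C$. Let $\ell(q)$ be the diameter of $q$, which is the length of its longest coordinate projection.

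Cells in $C$ with $\ell(q)^d\le v/(2N)$ have total volume at most $v/2$. Hence every set $A\subseteq C$ of volume $v>0$ satisfies
$$\operatorname{Vol}\big\{x\in A:\ \ell(q(x))\ge(v/2N)^{1/d}\big\}\ge v/2.\tag{4.1}$$

We use the following fixed geometry.

- The region is $C=[1/8,3/8]^d$, so $\rho=1/8$.
- The part of $D$ with first coordinate in $[1/2,1)$ is cut into $2d$ equal consecutive slabs $G_1,O_1,\dots,G_d,O_d$, orthogonal to the first axis.
- The goal is $G=\bigcup_iG_i$, and $O=S\setminus(C\cup G)$.
- The smooth density $u$ vanishes outside $C$ and satisfies $u\ge1$ on $C_0=[3/16,5/16]^d$.

A connected cell contained in $G$ or in $O$ meets at most one of the slabs, because its projection on the first axis is an interval.

### 4.1 Systems without Actions

**Theorem 4.1.** *For every $s\ge1$ there are constants $M_0,c>0$, depending only on $d$ and $s$, with the following property. For every $T\ge1$ there is a system without actions, whose partial derivatives of total order at most $s$ are all bounded by $M_0$, such that every connected partition satisfies*
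$$\operatorname{gap}_T(f,Q)\ge c\min\{1,T^{1/s}N^{-1/d}\}.$$

*Proof.* Let $n=\lceil T^{1/s}\rceil$ and $\chi(z)=\cos(16\pi nz)$. Fix smooth probability densities $u_i$ and $u_i'$ supported in $G_i$ and $O_i$. Define
$$f(y|x)=\Big(1-\frac1T\Big)u(y)+\frac1{2dT}\sum_{i=1}^d\Big[(1+\chi(x_i))u_i(y)+(1-\chi(x_i))u_i'(y)\Big].$$
Since $n^s\le2^sT$, the derivatives are bounded as claimed.

The probability of entering a given cell depends on at most one of the numbers $\chi(x_i)$. We may therefore replace every $\chi(x_i)$ by its supremum over $q$, or every one by its infimum, and obtain an element of $\Theta_q$.

Let $o_i(x)$ be the oscillation of $x'\mapsto\chi(x_i')$ on $q(x)$, and put $H_t=\int(\overline V_t-\underline V_t)u$. The two choices above give
$$H_t\ge\Big(1-\frac1T\Big)H_{t-1}+\frac1{2dT}\sum_i\int o_iu.$$
Since $H_0=0$ and $(1-1/T)^T\le1/2$, we get $H_T\ge\frac1{4d}\sum_i\int o_iu$.

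Let $A$ be the set of $x\in C_0$ with $|\sin(16\pi nx_i)|\ge1/2$ for all $i$. Its volume is $12^{-d}$. Take $x\in A$ and let $i$ be a direction in which $q(x)$ is longest. By connectedness, the closure of that projection contains an interval of length $\ell(q(x))/2$ with endpoint $x_i$.

Within distance $1/(192n)$ of $x_i$, the derivative $\chi'$ has constant sign and magnitude at least $4\pi n$. Hence $o_i(x)\ge c\min\{1,n\ell(q(x))\}$. Applying (4.1) to $A$ proves the theorem. ∎

**Remark 4.2.** On a uniform grid, the $d$ suprema are attained at a single point of each closed cell, and so are the $d$ infima. The two chains in the proof are then abstractions based on representative points, and at least one has error at least $c\min\{1,\delta T^{1/s}\}$. For $s=1$, this shows that the classical order $T\delta$ is sharp under a Lipschitz condition alone.

### 4.2 Systems with Actions

We first record an estimate for the running example. Suppose that each cell $q\subseteq C$ is assigned an action $a$ and numbers $\beta(q)\le\alpha(q)$ in $[\inf_qg_a,\sup_qg_a]$. We claim that, for $T\ge2$, the exact IMDP satisfies
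$$\int(\alpha+\beta)u\le\frac1T\quad\Longrightarrow\quad\max_C\big(\overline V_T-V_T\big)\ge\frac T{4e}\int(\alpha-\beta)u.\tag{4.2}$$

To see this, note that the density $(1-\alpha-\beta)u+\alpha u_G+\beta u_O$ induces an element of $\Theta_q^a$. For cells in $C$ this holds because $(\alpha+\beta)/2\in[\inf_qg_a,\sup_qg_a]$. Put $H_t=\int\overline V_tu-1/2$, which is nonnegative for $t\ge1$. For $t\ge2$,
$$\overline V_t(q)-\tfrac12\ge\tfrac12\big(\alpha(q)-\beta(q)\big)+\big(1-\alpha(q)-\beta(q)\big)H_{t-1}.$$
Integrating against $u$ gives $H_t\ge\frac12\int(\alpha-\beta)u+(1-1/T)H_{t-1}$. Now (4.2) follows from $(T-1)(1-1/T)^{T-2}\ge T/(2e)$.

**Theorem 4.3.** *There are constants $M_0,c>0$, depending only on $d$, with the following property. For all $m\ge1$ and $T\ge2$ there is a system with $m$ actions, whose partial derivatives of total order at most three are all bounded by $M_0$, such that every connected partition satisfies*
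$$\operatorname{gap}_T(f,Q)\ge c\min\{1,\Lambda_mN^{-1/d}\},\qquad\Lambda_m=\min\{(mT)^{1/3},T^{1/2}\}.$$

*Proof.* For $m\le8d$, use Theorem 4.1 with $s=3$ and $m$ identical actions. For $m>8d$, set
$$n=\min\Big\{\Big\lfloor\frac{m-1}d\Big\rfloor,\ 8\lceil\sqrt T\rceil\Big\}\ge8,\qquad w=\kappa(nT)^{-1/3},\qquad b=nw,$$
with $\kappa=1/14$. Then $b\le16^{2/3}\kappa\le1/2$ and $1/w\ge c\Lambda_m$.

Use the system (2.2) with the $dn$ actions
$$g_{ij}(x)=b^3\sin^2\frac{\pi(x_i-jw)}b,\qquad1\le i\le d,\quad0\le j<n.$$
The remaining actions are copies of *stop*. The derivatives of $g_{ij}$ up to order three are bounded by $(2\pi)^3$.

Regard $g_{ij}$ as a function of $x_i$. Every integer multiple $\zeta$ of $w$ is a zero of $g_{ij}$ for some $j$. On $[\zeta+w,\zeta+3w]$, the argument of the sine lies in $[\pi/n,3\pi/n]$ modulo $\pi$. Since $n\ge8$, on that interval
$$g_{ij}\le9\pi^2nw^3\le\frac1{2T},\qquad g_{ij}'\ge\pi b^2\cdot\frac4n\ge nw^2.$$

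For a cell $q\subseteq C$, let $[z,z+\ell(q)]$ be the closure of its longest projection, say in direction $i$. Choose $\zeta$ with $z-\zeta\in[w,2w)$, and the corresponding $j$. Assign to $q$ the action $(i,j)$ and the numbers
$$\beta(q)=g_{ij}(z),\qquad\alpha(q)=g_{ij}\big(z+\min\{\ell(q),w\}\big).$$
By connectedness and continuity, both lie in $[\inf_qg_{ij},\sup_qg_{ij}]$. Moreover,
$$\alpha+\beta\le\frac1T,\qquad\alpha-\beta\ge\frac{\kappa^3}T\min\Big\{1,\frac{\ell(q)}w\Big\}.$$
Apply (4.2), and then (4.1) with $A=C_0$. ∎

**Corollary 4.4 (Size of the abstraction).** *Use the geometry of this section. Let $M$ be sufficiently large, $\epsilon$ sufficiently small and $T\ge2$. Consider the least $N$ such that every system in a given class has a connected partition with at most $N$ cells in $C$ and $\operatorname{gap}_T\le\epsilon$. This number is*

- *$\Theta\big((\Lambda_m/\epsilon)^d\big)$ for $\mathcal K_3(M)$ with $m$ actions;*
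- *$\Theta\big((T^{1/s}/\epsilon)^d\big)$ for $\mathcal K_s(M)$ without actions.*

*The thresholds on $M$ and $\epsilon$ depend only on $d$ and $s$. The implied constants depend only on $d$, $M$ and $s$.*

*Proof.* For the upper bounds, use a uniform grid in Theorems 3.5 and 3.8, noting that $m+1/\rho\le9m$. The lower bounds are Theorems 4.1 and 4.3. ∎

## 5 Case Study: A Fixed Polynomial System

The systems of Section 4 depend on $T$ and oscillate rapidly. One might hope that, as in Theorem 3.8, more smoothness would lower the exponent for synthesis. The running example shows that on uniform grids it does not.

Give (2.2) three actions: *stop*, *wait* with $g\equiv0$, and *gamble* with
$$g(x)=\tfrac12(x_1-z)^\gamma.$$
We consider two instances.

- **Interior instance.** Take $\gamma=2$, $z=1/4$ and the geometry of Section 4.
- **Boundary instance.** Take $\gamma=1$, $z=0$ and $C=[0,1/4]^d$, with the same $G$ and $O=S\setminus(C\cup G)$. Choose $u\ge1$ on $[0,1/8]^d$.

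Both densities are polynomial in $x$ and infinitely differentiable in $y$. Neither depends on $T$ or $\delta$.

**Theorem 5.1.** *Partition $C$ into cubes of side $\delta$, where $1/(16\delta)$ is an integer. There is $c>0$, independent of $\delta$ and $T$, such that for every $T\ge2$ the exact IMDP satisfies*
$$\max_C\big(\overline V_T-V_T\big)\ge c\min\{1,\delta T^{1/(\gamma+1)}\}.$$
*The exponent is $1/3$ for the interior instance and $1/2$ for the boundary instance.*

*Proof.* On $[z,z+1/16]$, the first marginal of $u$ lies between positive constants $c_1$ and $K_1$. Fix $\kappa\le1/16$ with $K_1\kappa^2\le1$, and put $w=\kappa T^{-1/(\gamma+1)}$. The hyperplane $x_1=z$ is a grid hyperplane. On all cells not mentioned below, we assign *wait* and $\alpha=\beta=0$.

Suppose $\delta\le w$, and let $w'=\delta\lfloor w/\delta\rfloor\in[w/2,w]$. On the cells between $x_1=z$ and $x_1=z+w'$, assign *gamble* with $\alpha=\sup_qg$ and $\beta=\inf_qg$. Then $\int(\alpha+\beta)u\le K_1w^{\gamma+1}\le1/T$. Summing the increments of $g$ over the layers of cells gives
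$$\int(\alpha-\beta)u\ge\tfrac12c_1\delta(w')^\gamma.$$
By (4.2), the error is at least $cT\delta w^\gamma$, which has order $\delta T^{1/(\gamma+1)}$.

Suppose $\delta>w$. On the single layer between $x_1=z$ and $x_1=z+\delta$, assign *gamble* with $\beta=0$ and $\alpha=w^{\gamma+1}/(2\delta)\le\delta^\gamma/2$. Then $c_1\kappa^{\gamma+1}/(2T)\le\int\alpha u\le1/T$, and (4.2) gives a constant error. ∎

Both exponents match Theorem 3.5. In particular, the condition $\rho>0$ cannot be dropped from the cube-root bound.

## 6 Conclusions

Under the smoothness assumed for non-parametric formal synthesis, the worst-case discretization error of the standard IMDP grows like $T^{1/3}$, for a fixed action set and a region away from the boundary. Many actions, or contact with the boundary, raise the exponent to $1/2$ and no further. Without actions, smoothness of order $s$ gives the exponent $1/s$.

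The lower bounds apply to IMDPs on connected partitions, and in Theorem 5.1 to uniform grids. They do not cover disconnected cells or approximations that are not constant on cells. Sharp constants and unbounded specifications are not addressed here.

## Appendix A. Supplementary of Section 3

We use the Remez inequality of Brudnyi and Ganzburg (1973). If $\pi$ is a real polynomial of degree at most $k$, $B\subset\mathbb R^d$ is a convex body, and $E\subseteq B$ has positive volume, then
$$\sup_B|\pi|\le\big(4d\,|B|/|E|\big)^k\sup_E|\pi|.\tag{A.1}$$

*Proof of Lemma 3.7.* The left side is at most $K\delta$, which proves the claim for $h\ge1/3$.

For $h<1/3$, tile $D$ by cubes of side $h'=1/\lfloor1/h\rfloor\in[h,2h)$. For a tile $B$, choose a cube $B^*\subseteq D$ of side $3h'$ containing $B$ and all adjacent tiles. Since $h\ge2\delta$, it contains $R(x)$ for every $x\in B$. It suffices to prove
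$$\int_B\mu\,\Omega(\cdot,y)f(y'|\cdot)\le K\delta\Big(\frac1h\int_B\mu f(y|\cdot)f(y'|\cdot)+h^{s-1}|B|\Big)\tag{A.2}$$
and sum over the tiles.

Write $\varphi_0=\mu$, $\varphi_1=f(y|\cdot)$ and $\varphi_2=f(y'|\cdot)$. Put $A_i=\sup_{B^*}\varphi_i\le M$, $s_0=s-1$ and $s_1=s_2=s$.

Tensor-product Lagrange interpolation, with $s_i$ equally spaced nodes per coordinate, gives polynomials $\pi_i$ of degree at most $d(s-1)$ such that
$$|\varphi_i-\pi_i|\le K_1h^{s_i}\quad\text{on }B^*.$$
This requires only bounds on pure derivatives of order $s_i$. For $\varphi_0$, interpolate each $f(\cdot|x')$ and integrate against $\nu$.

By (2.1) along coordinate lines in $B^*$,
$$\Omega(x,y)\le K\delta\min\{1,\ A_1/h+h^{s-1}\},\qquad x\in B.\tag{A.3}$$
By (A.1), there is $c_0\in(0,1)$, depending only on $d$ and $s$, such that $|\pi_i|\ge c_0\sup_{B^*}|\pi_i|$ on at least three quarters of $B$. Put $K_2=4K_1/c_0$.

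If $A_i\le K_2h^{s_i}$ for some $i$, then (A.3) bounds the integrand on the left of (A.2) by $K\delta h^{s-1}$, and (A.2) holds.

Otherwise $A_i>K_2h^{s_i}$ for all $i$, so $\sup_{B^*}|\pi_i|\ge A_i/2$. Since $\varphi_i\ge0$, on at least three quarters of $B$ we have
$$\varphi_i\ge|\pi_i|-K_1h^{s_i}\ge c_0A_i/4.$$
The three inequalities hold simultaneously on at least one quarter of $B$. Hence $\int_B\varphi_0\varphi_1\varphi_2\ge c|B|A_0A_1A_2$. In this case (A.3) gives $\Omega\le K\delta A_1/h$ on $B$. The left side of (A.2) is therefore at most
$$K\delta|B|A_0A_1A_2/h\le\frac{K\delta}{h}\int_B\varphi_0\varphi_1\varphi_2.\qquad∎$$
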